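\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\title{On the optimal degree of the parameter-dependent Lyapunov matrices of 2D Roesser models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachelier, Henrion, Yeganefar and Mehdi showed that structural stability of a 2D Roesser model can be certified by a Lyapunov matrix which is polynomial in a complex frequency parameter, with an unspecified degree. This note determines the worst-case degree exactly. If the state subvectors have dimensions $k_1$ and $k_2$, and the Lyapunov matrix acts on the first one, then the degree $k_2-\lceil k_2/k_1\rceil$ always suffices, and all smaller degrees fail on a nonempty open set of stable models. This holds for discrete, continuous and mixed models, the parameter being mapped to the unit circle when the second direction is continuous. As a consequence, stability is equivalent to one explicit linear matrix inequality (LMI) of size at most $k_1k_2+\min(k_1,k_2)$ in two constant positive definite matrices.
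\end{abstract}

\section{Motivation and introduction}

Two-dimensional models arise in image processing, in iterative learning control and in the study of repetitive processes. We consider the Roesser model
\begin{equation}\label{eq:Roesser}
\begin{bmatrix}{\bf q}_1x_1(j_1,j_2)\\ {\bf q}_2x_2(j_1,j_2)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1(j_1,j_2)\\ x_2(j_1,j_2)\end{bmatrix},
\end{equation}
with real matrices and $x_i\in\R^{k_i}$, $k_i\ge1$. Direction $i$ is discrete if ${\bf q}_i$ is the shift in $j_i$, and $\cD_i$ is then the open unit disc. It is continuous if ${\bf q}_i=\partial/\partial j_i$, and $\cD_i$ is then the open left half-plane. A matrix is $\cD_i$-stable if its spectrum lies in $\cD_i$. We write $X^*$ for the conjugate transpose, $X^H=X+X^*$, and
\[
\cL_i(X,E,G)=\begin{cases}G^*XG-E^*XE&\text{if direction $i$ is discrete,}\\
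G^*XE+E^*XG&\text{if direction $i$ is continuous.}\end{cases}
\]
If direction 2 is discrete, let $\cD_2^\diamond$ be the closed unit disc and $\theta(\delta)=\delta$. Otherwise, let $\cD_2^\diamond$ be the closed right half-plane together with $\infty$, and $\theta(\delta)=(1-\delta)/(1+\delta)$. Thus $\theta$ maps $\cD_2^\diamond$ onto the closed unit disc, and its boundary $\partial\cD_2$ onto the unit circle $\T$.

Stability always means structural stability. The following classical criterion (see \cite[Lemma~1]{BHYM}) may be taken as its definition.

\begin{lemma}\label{lem:classic}
Model (\ref{eq:Roesser}) is stable exactly when $A_{22}$ is $\cD_2$-stable and
\[
M(\delta)=A_{11}+\delta A_{12}(I-\delta A_{22})^{-1}A_{21}
\]
is $\cD_1$-stable on $\partial\cD_2$ or, equivalently, on $\cD_2^\diamond$.
\end{lemma}

The two conditions are certified by the Lyapunov inequalities
\begin{align}
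&Y>0, &&\cL_2(Y,I,A_{22})<0,\label{eq:Y}\\
&P(\delta)>0, &&\cL_1(P(\delta),I,M(\delta))<0.\label{eq:P}
\end{align}
The main theorem of Bachelier, Henrion, Yeganefar and Mehdi \cite{BHYM}, which adapts a result of Bliman \cite{Bliman04}, says that $P$ may be taken polynomial. We write such a matrix as
\begin{equation}\label{eq:form}
P(\delta)=\Big(\sum_{i=0}^{\nu}P_i\,\theta(\delta)^i\Big)^H,\qquad P_i\in\C^{k_1\times k_1}.
\end{equation}
When direction 2 is continuous, this is the class in \cite[Remark~1]{BHYM}; polynomials in $\delta$ itself are covered by Remark~\ref{rem:cont} below. The argument of \cite{BHYM} is one of uniform approximation and gives no value for $\nu$, so that infeasibility at a given degree proves nothing. Our main result gives the best possible value.

\begin{theorem}\label{th:main}
Let each direction be discrete or continuous, and let
\[
\nu_*=k_2-\lceil k_2/k_1\rceil .
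\]
\begin{itemize}
\item[(i)] Model (\ref{eq:Roesser}) is stable if and only if (\ref{eq:Y}) has a solution and some matrix (\ref{eq:form}) with $\nu=\nu_*$ satisfies (\ref{eq:P}) on $\partial\cD_2$. The $P_i$ can be taken real.
\item[(ii)] If $\nu_*\ge1$, that is, if $k_1,k_2\ge2$, there is a nonempty open set of stable models of dimensions $(k_1,k_2)$ for which no matrix (\ref{eq:form}) with $\nu<\nu_*$ satisfies (\ref{eq:P}) on $\partial\cD_2$.
\item[(iii)] If the model is stable, there is a square polynomial matrix $F$ of degree at most $\nu_*$ such that $F(\theta(\delta))^*F(\theta(\delta))$ satisfies (\ref{eq:P}) on the whole of $\cD_2^\diamond$.
\end{itemize}
\end{theorem}

In particular, the degree $k_2-1$ suffices whatever $k_1$ and the stability margin are.

Let us place this result among earlier ones. The LMI hierarchies of \cite{Bliman02,BPYMC} become necessary at a sufficiently high level. A constant $P$ is not enough in general \cite{AAJM}, although it is when $\min(k_1,k_2)=1$ (see \cite{PD}). Explicit upper bounds on the degree were given by Chesi and Middleton \cite{CM} for mixed models. In the discrete case, Cramer's rule applied to Stein's equation gives the bound $(k_1^2-1)k_2$. For the related problem of an affine family with one real parameter, see the upper bounds in \cite{ZTI} and the counterexample in \cite{EH}. The bounds that we know of in the literature on (\ref{eq:P}) grow with $k_1$ and come with no matching lower bound.

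Other exact LMI tests exist. The one in \cite{EIH} uses a guardian map. For mixed models, Chesi \cite{Chesi22} reports an exact test based on Lyapunov functions which are quadratic in the frequency. We make no comparison with these formulations. As far as (\ref{eq:P}) itself is concerned, Remark~\ref{rem:cont} shows that a quadratic $P$ is not enough once $\nu_*\ge2$.

The closest work in method concerns stable bivariate polynomials \cite{Kummert,GW,GKVW,GIK}. There, the Schur--Cohn matrix, of degree $k_2$, provides a Lyapunov inequality for a \emph{companion} matrix, and one obtains \emph{some} contractive Roesser model with a prescribed stable characteristic polynomial. We borrow from that work the idea of playing the characteristic polynomial against its reverse. Here, however, the model is prescribed. The new step is a dimension count which yields an output map whose observability Gramian is a polynomial of degree $\nu_*$. A duality argument then deals with the possible lack of observability, so that no genericity assumption is needed.

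\section{Classical results}

This section collects the tools that we use. The rank and the kernel of a rational matrix are taken over $\C(w)$, unless a point is specified. The symbol $O(w^\nu)$ refers to $w\to\infty$, and proper means $O(1)$. We set $X^\sim(w)=X(1/\bar w)^*$. A Schur matrix is one with spectrum in the open unit disc. The real vector space of the matrices $\sum_{|i|\le\nu}C_iw^i$, of a given size, which are Hermitian on $\T$ is denoted by $\cH_\nu$.

We use the following facts from \cite[Chapter~6]{Kailath}.
\begin{itemize}
\item The McMillan degree (the total number of poles, including those at infinity) is invariant under M\"obius changes of variable, addition of constants and inversion. For a proper matrix, it is the order of a minimal realization.
\item A proper matrix of McMillan degree $m$ can be written $BD^{-1}$, where $B,D$ are polynomial, $\deg\det D=m$, and the zeros of $\det D$ are its poles. Conversely, any proper $BD^{-1}$ has McMillan degree at most $\deg\det D$.
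\item If $D$ is a nonsingular polynomial matrix, the strictly proper rows $\tau D^{-1}$ with $\tau$ polynomial form a space of dimension $\deg\det D$.
\end{itemize}

\begin{theorem}\label{th:Forney}
{\em (Minimal bases \cite{Forney})}
A subspace $K\subseteq\C(w)^n$ of dimension $r\ge1$ is spanned by the columns of an $n\times r$ polynomial matrix $R$ which has a polynomial left inverse and satisfies the following. If $b_1,\dots,b_r\ge0$ are its column degrees and $\Lambda=\diag(w^{b_i})$, then $R\Lambda^{-1}$ is proper and has a proper left inverse.
\end{theorem}

For $w\in\C$, we denote by $K(w)$ the range of $R(w)$. It has dimension $r$ and consists of the values at $w$ of the polynomial vectors in $K$. If $K=\{0\}$, then $K(w)=\{0\}$.

\begin{theorem}\label{th:FR}
{\em (Matrix Fej\'er--Riesz theorem \cite{Rosenblum,ESL})}
Let $P\in\cH_\nu$ have rank $\rho\ge1$ and be positive semidefinite on $\T$. Then $P=F^\sim F$, where $F$ is a polynomial matrix of degree at most $\nu$, with $\rho$ rows, and of rank $\rho$ at each point of the open unit disc. If $P>0$ on $\T$, then $F$ is square and invertible on the closed disc.
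\end{theorem}

\begin{theorem}\label{th:KYP}
{\em (Strict Kalman--Yakubovich--Popov lemma \cite{Rantzer,IH})}
Let $\cA,\cB,\Psi$ be complex matrices, with $\cA$ $\cD_2$-stable and $\Psi$ Hermitian. Assume that $\xi^*\Psi\xi<0$ for every nonzero $\xi=(\eta,v)$ such that $\eta=\delta(\cA\eta+\cB v)$ for some $\delta\in\partial\cD_2$ (for $\delta=\infty$, read $\cA\eta+\cB v=0$). Then $\Psi+\cL_2(W,[I\ \ 0],[\cA\ \ \cB])<0$ for some Hermitian $W$.
\end{theorem}

\section{The case of a rational matrix on the circle}

In this section we leave the Roesser structure aside. The next theorem is the key to Theorem~\ref{th:main}. It allows poles on both sides of the circle.

\begin{theorem}\label{th:key}
Let $M$ be an $n\times n$ complex rational matrix of McMillan degree at most $m$, which has no pole on $\T$ and is Schur at every point of $\T$. Then there is an $n\times n$ polynomial matrix $F$ of degree at most $m-\lceil m/n\rceil$, invertible on the closed unit disc, such that $\|FMF^{-1}\|<1$ on $\T$.
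\end{theorem}

Two lemmas are needed. The first one provides a nonzero, but possibly singular, solution. Its weights $b_i$ will allow us to apply it on invariant subspaces.

\begin{lemma}\label{lem:gram}
Let $N=BD^{-1}$, where $B,D$ are $r\times r$ polynomial matrices and $d=\det D$ has degree $\mu$ and no zero on $\T$. Assume that $N$ is Schur on $\T$ and that $\Lambda N\Lambda^{-1}$ is proper, where $\Lambda=\diag(w^{b_i})$ with integers $b_i\ge0$. Let $\nu\ge0$ be an integer such that
\begin{equation}\label{eq:count}
r(\nu+1)>(r-1)\mu .
\end{equation}
Then there is a nonzero polynomial matrix $F_0$ of full row rank such that $F_0\Lambda^{-1}=O(w^\nu)$ and
\[
\|F_0(w)N(w)\xi\|\le\|F_0(w)\xi\|\qquad\forall w\in\T,\ \forall\xi\in\C^r .
\]
\end{lemma}

\noindent{\bf Proof.} We proceed in three steps.

\medskip\noindent{\bf i) The reverse polynomial.}
The polynomial
\[
p(z,w)=\det(zD-B)=d\,\det(zI-\Lambda N\Lambda^{-1})
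\]
has degree $r$ in $z$ and at most $\mu$ in $w$. Define its reverse $q$ and a rational matrix $\Pi$ by
\[
q(z,w)=z^rw^\mu\,\overline{p(1/\bar z,1/\bar w)}=\sum_{j=0}^rq_j(w)z^j,
\qquad \Pi=\sum_{j=0}^rq_jN^j .
\]
Let $w\in\T$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $N(w)$. Then
\[
q(z,w)=w^\mu\,\overline{d(w)}\prod_i(1-z\bar\lambda_i),
\]
which does not vanish for $|z|\le1$, and
\[
\det\Pi(w)=\big(w^\mu\,\overline{d(w)}\big)^r\prod_{i,l}(1-\lambda_l\bar\lambda_i).
\]
The last product is positive, since the factors with $i=l$ are positive and the others come in nonzero conjugate pairs. Let $\mu_+$ be the number of zeros of $d$ in the unit disc. Then $\det\Pi$ has no zero or pole on $\T$, and its winding number is $r(\mu-\mu_+)$.

\medskip\noindent{\bf ii) Choice of an output map.}
Let $\cO$ be the principal ideal domain of the rational functions with no pole in the closed unit disc. Elements of $\cO^r$ are rows, and dimensions are taken over $\C$. By the Smith form, if $V$ is a nonsingular $r\times r$ matrix over $\cO$, then $\dim\cO^r/\cO^rV$ is the number of zeros of $\det V$ in the closed disc.

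The module $\cE=\cO^rD^{-1}$ contains $\cO^r$ and $\cO^rN$, and $\dim\cE/\cO^r=\mu_+$. Let
\[
\cS_j=\{s:\ s,\,sN,\dots,sN^j\in\cO^r\},\qquad \cS=\cS_{r-1}.
\]
For $j\ge1$, $\cS_j$ is the kernel of the map $\cS_{j-1}\to\cE/\cO^r$, $s\mapsto sN^j$. Hence $\cS$ is a submodule of $\cO^r$ of codimension $\kappa\le(r-1)\mu_+$. So $\cS=\cO^rV$, where $\det V$ has $\kappa$ zeros in the closed disc.

We have $\cS\Pi\subseteq\cO^r+\cO^rN\subseteq\cE$, so that $V\Pi D$ has entries in $\cO$. Counting the zeros of its determinant with step i) and the argument principle, we get
\[
\dim\cE/\cS\Pi=\dim\cO^r/\cO^rV\Pi D=\kappa+r(\mu-\mu_+)+\mu_+\le r\mu .
\]
Now consider the rows $c=\tau D^{-1}$ with $\tau$ polynomial and $c=O(w^\nu)$. Splitting $c$ into its polynomial and strictly proper parts shows that they form a subspace of $\cE$ of dimension $r(\nu+1)+\mu$. By (\ref{eq:count}), this exceeds $r\mu$. Hence there is a nonzero row $c$ such that
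\begin{equation}\label{eq:c}
c=\tau D^{-1}=s\Pi,\qquad \tau\text{ polynomial},\quad s\in\cS,\quad c=O(w^\nu).
\end{equation}

\medskip\noindent{\bf iii) Its Gramian is a polynomial.}
On $\T$, let $P=\sum_{k\ge0}(N^*)^kc^*cN^k$. Then $P\ge0$, $P\not\equiv0$ and
\begin{equation}\label{eq:stein}
P-N^*PN=c^*c\ge0 .
\end{equation}
We express $P$ through the characteristic polynomial, as is classical for linear matrix equations \cite{Jameson}. The row
\[
y=p\,c\,(zI-N)^{-1}=\tau\,\mathrm{adj}(zD-B)=\sum_{j=0}^{r-1}y_j(w)z^j
\]
is polynomial in $(z,w)$. Moreover,
\[
y\Lambda^{-1}=d\,(c\Lambda^{-1})\,\mathrm{adj}(zI-\Lambda N\Lambda^{-1}),
\]
so the $i$th entry of each $y_j$ has degree at most $\mu+\nu+b_i$.

For $z,w\in\T$, we have $\bar p=z^{-r}w^{-\mu}q$. Parseval's identity, Cauchy's formula and (\ref{eq:c}) give, for $w\in\T$,
\begin{align*}
P&=\frac1{2\pi{\bf i}}\oint_{\T}\frac{y^*}{\bar p}\;c\,(zI-N)^{-1}\frac{dz}{z}\\
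&=w^\mu\sum_{j=0}^{r-1}y_j^*\,c\;\frac1{2\pi{\bf i}}\oint_{\T}\frac{z^{r-1-j}}{q(z,w)}(zI-N)^{-1}dz\\
&=w^\mu\sum_{j=0}^{r-1}y_j^*\,c\,\Pi^{-1}N^{r-1-j}
=\sum_{j=0}^{r-1}\big(w^\mu y_j^\sim\big)\big(sN^{r-1-j}\big).
\end{align*}
The last expression extends $P$ as a rational matrix, and each $sN^{r-1-j}$ lies in $\cO^r$. Thus the only possible pole of $P$ in the closed disc is $0$, and it has order at most $\nu+b_i$ in row $i$. Since $P$ is Hermitian on $\T$, we have $P=P^\sim$. So $P$ has no pole in $\C\setminus\{0\}$ and is a trigonometric polynomial.

Write $P=F_0^\sim F_0$ as in Theorem~\ref{th:FR}. Since $F_0(0)$ has full row rank, $F_0$ has a rational right inverse $F_0^\dagger$ with no pole at $0$. Row $i$ of $F_0^\sim=PF_0^\dagger$ therefore has a pole of order at most $\nu+b_i$ at $0$. In other words, column $i$ of $F_0$ has degree at most $\nu+b_i$. The required inequality is (\ref{eq:stein}).~$\Box$

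\begin{lemma}\label{lem:div}
Let $F$ and $H$ be polynomial matrices with $\deg F\le\nu$. Assume that $H=U+\Xi F$, where $U,\Xi$ are rational and $U=O(w^\nu)$. Then $\deg(H-QF)\le\nu$ for some polynomial matrix $Q$.
\end{lemma}

\noindent{\bf Proof.} Let $Q$ be the polynomial part of $\Xi$. The polynomial matrix $H-QF=U+(\Xi-Q)F$ is $O(w^\nu)$.~$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{th:key}.}
Let $\nu=m-\lceil m/n\rceil=\lfloor m(1-1/n)\rfloor$.

\medskip\noindent{\bf i) Reduction to a proper matrix.}
Choose $a\in(0,1)$ such that $1/a$ is not a pole of $M$, and let $\varphi(w)=(w+a)/(1+aw)$. Then $M\circ\varphi$ is proper and satisfies the assumptions. If $F$ is a solution for $M\circ\varphi$, then $(1-aw)^\nu F(\varphi^{-1}(w))$ is one for $M$. So we assume that $M$ is proper, and write $M=B_MD_M^{-1}$, where $\det D_M$ has degree at most $m$ and no zero on $\T$. We also fix $\gamma\in(0,1)$ such that $M/\gamma$ is Schur on $\T$.

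\medskip\noindent{\bf ii) Duality.}
It suffices to find $P\in\cH_\nu$ with $P-M^*PM>0$ on $\T$. Indeed, $P$ is then positive definite because $M$ is Schur, and Theorem~\ref{th:FR} provides $F$.

Suppose that there is no such $P$. The linear functionals
\[
P\mapsto x^*\big(P(w)-M(w)^*P(w)M(w)\big)x,\qquad w\in\T,\ \|x\|=1,
\]
form a compact subset of the dual of $\cH_\nu$. Its convex hull contains $0$, since strict separation would otherwise produce a solution $P$. Evaluate a vanishing convex combination at $P=G^\sim G$. We obtain a nonempty finite family of points $w_i\in\T$, not necessarily distinct, and of vectors $x_i\ne0$, such that
\begin{equation}\label{eq:dual}
\sum_i\|G(w_i)x_i\|^2=\sum_i\|G(w_i)M(w_i)x_i\|^2
\end{equation}
for every polynomial matrix $G$ with $n$ columns and degree at most $\nu$.

Call a polynomial matrix $F$ with $n$ columns \emph{admissible} if it has full row rank and degree at most $\nu$, and if $K=\ker F$ satisfies
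\[
MK\subseteq K,\qquad x_i\in K(w_i)\quad\forall i .
\]
The matrix with no rows is admissible. Choose an admissible $F$ with as many rows as possible. Since $x_i\neq0$, its kernel $K$ has dimension $r\ge1$. We shall construct an admissible matrix with more rows, which is a contradiction.

\medskip\noindent{\bf iii) Restriction to $K$.}
Let $R,\Lambda$ be as in Theorem~\ref{th:Forney}. Let $R^\dagger$ be a polynomial left inverse of $R$, and $Z$ a proper left inverse of $R\Lambda^{-1}$. Then $MR=RN$ with $N=R^\dagger MR$. On $\T$, the matrix $N$ has no pole and its eigenvalues are among those of $M$. The matrix $\Lambda N\Lambda^{-1}=ZMR\Lambda^{-1}$ is proper.

The columns $\xi\in\C[w]^r$ such that $D_M^{-1}R\xi$ is polynomial form a module $D\,\C[w]^r$, with $D$ nonsingular. Multiplication by $R$ embeds $\C[w]^r/D\,\C[w]^r$ in $\C[w]^n/D_M\C[w]^n$, so $\det D$ divides $\det D_M$. Moreover, $ND=R^\dagger B_M(D_M^{-1}RD)$ is polynomial. With $\mu=\deg\det D\le m$, we have
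\[
\nu+1>m(1-1/n)\ge\mu(1-1/r),
\]
which is (\ref{eq:count}). Lemma~\ref{lem:gram}, applied to $N/\gamma$, gives a nonzero polynomial matrix $F_0$ of full row rank such that $F_0\Lambda^{-1}=O(w^\nu)$ and
\begin{equation}\label{eq:gamma}
\|F_0(w)N(w)\xi\|\le\gamma\|F_0(w)\xi\|\qquad\forall w\in\T,\ \forall\xi\in\C^r.
\end{equation}

\medskip\noindent{\bf iv) Adding rows.}
The matrix $H=F_0R^\dagger$ is polynomial, the matrix $U=F_0\Lambda^{-1}Z$ is $O(w^\nu)$, and $HR=UR=F_0$. Hence $H-U$ vanishes on $\ker F$, and $H-U=\Xi F$ with $\Xi$ rational. Lemma~\ref{lem:div} gives a polynomial matrix $G_0=H-QF$ of degree at most $\nu$, and $G_0R=F_0$. Let
\[
F_1=\begin{bmatrix}F\\G_0\end{bmatrix}.
\]
Since $FR=0$ and both $F$ and $F_0$ have full row rank, so does $F_1$. Its kernel is $K_1=R\ker F_0$. By (\ref{eq:gamma}), $\ker F_0$ is invariant under $N$, so $MK_1\subseteq K_1$.

Write $x_i=R(w_i)\xi_i$, so that $M(w_i)x_i=R(w_i)N(w_i)\xi_i$. Taking $G=G_0$ in (\ref{eq:dual}) gives
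\[
\sum_i\|F_0(w_i)\xi_i\|^2=\sum_i\|F_0(w_i)N(w_i)\xi_i\|^2\le\gamma^2\sum_i\|F_0(w_i)\xi_i\|^2 .
\]
All these terms are therefore zero, and
\begin{equation}\label{eq:kill}
F_1(w_i)x_i=F_1(w_i)M(w_i)x_i=0\qquad\forall i.
\end{equation}

\medskip\noindent{\bf v) Points where the rank drops.}
It remains to prove that $x_i\in K_1(w_i)$. This does not follow from (\ref{eq:kill}) alone, as $F_1$ may lose rank at $w_i$. By Theorem~\ref{th:Forney}, transposed, there is a polynomial matrix $L$ with the same row space as $F_1$ and with a polynomial right inverse $L^\dagger$. Comparing dimensions, $\ker L(w)=K_1(w)$ for all $w\in\C$.

Since $K_1$ is invariant, $LM=M_1L$ with $M_1=LML^\dagger$. As $L(w_i)$ is onto, $M_1(w_i)$ is Schur. Choose invertible matrices $S_i$, depending only on the point $w_i$, such that $\|S_iM_1(w_i)S_i^{-1}\|<1$. Let $S$ be a polynomial matrix with $S(w_i)=S_i$.

The rows of $SL$ lie in the row space of $F_1$. Lemma~\ref{lem:div}, with $U=0$, gives a polynomial $Q_1$ such that $G=SL-Q_1F_1$ has degree at most $\nu$. By (\ref{eq:kill}), identity (\ref{eq:dual}) for this $G$ reads
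\[
\sum_i\|S_iL(w_i)x_i\|^2=\sum_i\|S_iM_1(w_i)L(w_i)x_i\|^2 .
\]
By the choice of the $S_i$, this forces $L(w_i)x_i=0$ for all $i$. Thus $F_1$ is admissible and has more rows than $F$, which is the desired contradiction.~$\Box$

\medskip
The degree in Theorem~\ref{th:key} cannot be lowered, as a nilpotent example shows.

\begin{lemma}\label{lem:lower}
Let $n,m\ge2$ and $\alpha=m-\lceil m/n\rceil$. There are $\varepsilon>0$ and a real nilpotent $n\times n$ polynomial matrix $N_0$, of McMillan degree at most $m$, with the following property. If $t>1/\varepsilon$ and $\sup_\T\|M/t-N_0\|<\varepsilon$, then no nonzero $P\in\cH_{\alpha-1}$ satisfies $P\ge0$ and $M^*PM\le P$ on $\T$.
\end{lemma}

\noindent{\bf Proof.}
Choose integers $0\le e_1\le\dots\le e_n=\lceil m/n\rceil$ with sum $m$. Let $\Theta(w)=\diag(w^{e_j})$, and let $J$ have ones on its superdiagonal and zeros elsewhere. Set
\[
N_0=(I-J^T\Theta)\,\Theta^{-1}J\Theta\,(I-J^T\Theta)^{-1}.
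\]
This matrix is nilpotent. It is polynomial, because $I-J^T\Theta$ is unimodular and the nonzero entries of $\Theta^{-1}J\Theta$ are the $w^{e_{j+1}-e_j}$. With $\Gamma(\lambda)=\Theta(\lambda)-J^T$, we have
\[
N_0(1/\lambda)=\Gamma(\lambda)J\,\Gamma(\lambda)^{-1},\qquad\det\Gamma(\lambda)=\lambda^m .
\]
This fraction is proper in $\lambda$, so the McMillan degree is at most $m$. For $w\ne0$, the left kernel of $N_0(w)$ is spanned by the last row $v(w)$ of $(I-J^T\Theta)^{-1}$. Its entries satisfy $v_n=1$ and $v_j=w^{e_j}v_{j+1}$, whence $v_1=w^\alpha$.

Suppose that no $\varepsilon$ works. Then there are $t_k\to\infty$, matrices $M_k$ with $M_k/t_k\to N_0$ uniformly on $\T$, and solutions $P_k\in\cH_{\alpha-1}$ with $\max_\T\|P_k\|=1$. A subsequence converges to a nonzero $P\in\cH_{\alpha-1}$ with $P\ge0$. Dividing $M_k^*P_kM_k\le P_k$ by $t_k^2$ gives $N_0^*PN_0=0$ in the limit, hence $PN_0=0$.

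Therefore $P=\phi\,v^*v$ on $\T$, where $\phi$, the $(n,n)$ entry of $P$, is a nonzero real-valued trigonometric polynomial. Such a polynomial contains a power $w^l$ with $l\ge0$. The $(n,1)$ entry of $P$ is $\phi\,w^\alpha$ and contains $w^{l+\alpha}$. This contradicts $P\in\cH_{\alpha-1}$.~$\Box$

\section{Stability of the 2D Roesser models}

We now return to model (\ref{eq:Roesser}). We prove Theorem~\ref{th:main} and then eliminate the parameter.

\subsection{The optimal degree}

{\bf Proof of Theorem~\ref{th:main}.}
Let $\cC(M)=M$ if direction 1 is discrete. Otherwise, let $\cC(M)=(I+M)(I-M)^{-1}=2(I-M)^{-1}-I$, and note that
\[
(I-M)^*\big(\cC(M)^*P\,\cC(M)-P\big)(I-M)=2(M^*P+PM).
\]
For a stable model, set $\widehat M(w)=\cC(M(\theta^{-1}(w)))$. This real rational matrix has McMillan degree at most $k_2$. On the closed unit disc, it has no pole and is Schur. With $w=\theta(\delta)$, condition (\ref{eq:P}) is equivalent to
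\begin{equation}\label{eq:hat}
P>0,\qquad \widehat M(w)^*P\widehat M(w)<P .
\end{equation}

Apply Theorem~\ref{th:key} to $\widehat M$ with $n=k_1$ and $m=k_2$. The matrix $F\widehat MF^{-1}$ is analytic on the closed disc, so the maximum principle gives $\|F\widehat MF^{-1}\|<1$ there. Thus $F(w)^*F(w)$ satisfies (\ref{eq:hat}) on the closed disc, which proves (iii).

On $\T$, this solution can be written $(\sum_{i=0}^{\nu_*}P_iw^i)^H$. Since $\widehat M$ is real, conjugating the $P_i$ gives another solution, and the average of the two has real coefficients. Inequality (\ref{eq:Y}) is solvable by Lyapunov's theorem. This proves necessity in (i). Sufficiency follows from Lemma~\ref{lem:classic}.

For (ii), take $N_0$ and $\varepsilon$ from Lemma~\ref{lem:lower} with $(n,m)=(k_1,k_2)$. Fix $t>1/\varepsilon$ and let
\[
M(\delta)=\cC^{-1}\big(tN_0(\theta(\delta))\big),
\]
where $\cC^{-1}(X)=(X-I)(X+I)^{-1}$ in the continuous case. Since $N_0$ is nilpotent, $M$ is a polynomial in $\theta(\delta)$, and its eigenvalues all equal $0$ (direction 1 discrete) or $-1$ (direction 1 continuous). The real matrix $M(1/\lambda)$ is proper in $\lambda$, has its poles in $\cD_2$, and has McMillan degree at most $k_2$. A minimal realization, completed by decoupled stable modes if necessary, gives
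\[
M(1/\lambda)=A_{11}+A_{12}(\lambda I-A_{22})^{-1}A_{21}
\]
with $A_{22}$ of size $k_2$ and $\cD_2$-stable. This is a stable model with $\widehat M=tN_0$. All sufficiently close models are stable and satisfy $\sup_\T\|\widehat M/t-N_0\|<\varepsilon$. Lemma~\ref{lem:lower} and (\ref{eq:hat}) give (ii).~$\Box$

\begin{remark}\label{rem:cont}
\normalfont
Let direction 2 be continuous and $\delta={\bf i}\omega$, $\omega\in\R$. Multiplying the solution in (i) by $(1+\omega^2)^{\nu_*}$ gives a solution which is polynomial in $\omega$, of degree at most $2\nu_*$. This is again optimal. A polynomial matrix which is positive definite on $\R$ has even degree $2\nu$. If it solves (\ref{eq:P}), its quotient by $(1+\omega^2)^\nu$ is, in the variable $w$, a nonzero element of $\cH_\nu$ which satisfies the non-strict form of (\ref{eq:hat}) on $\T$. For the models in (ii), Lemma~\ref{lem:lower} gives $\nu\ge\nu_*$.
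\end{remark}

\begin{remark}
\normalfont
In \cite{BHYM}, the form (\ref{eq:form}) is also asserted on the whole of $\cD_2^\diamond$. That assertion has to be replaced by (iii). Indeed, take the discrete model with $M=tN_0$, and suppose that a matrix (\ref{eq:form}), of any degree, satisfies (\ref{eq:P}) on the closed disc. This matrix is harmonic, so Harnack's inequality gives $P(0)/3\le P(\delta)\le3P(0)$ for $|\delta|\le1/2$. Hence $t^2N_0(\delta)^*P(0)N_0(\delta)\le9P(0)$. If this were possible for arbitrarily large $t$, a limit of the matrices $P(0)/\|P(0)\|$ would be a nonzero constant left annihilator of $N_0$. There is none, since $v=(w^\alpha,\dots,1)$ with $\alpha\ge1$.
\end{remark}

\subsection{An exact LMI relaxation}

We use a lifting of the same kind as those in \cite{Bliman02,BPYMC}. What is new is the exact level at which it stops being conservative.

Fix $\nu\ge0$ and let $\xi=(u_0,\dots,u_\nu,s_\nu)$, with $u_k\in\C^{k_1}$ and $s_\nu\in\C^{k_2}$. For $k=\nu-1,\dots,0$, set $s_k=A_{21}u_{k+1}+A_{22}s_{k+1}$. Define four real matrices by
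\begin{align*}
E_1\xi&=(u_0,\dots,u_\nu), & G_1\xi&=(A_{11}u_k+A_{12}s_k)_{k=0,\dots,\nu},\\
E_2\xi&=(u_1,\dots,u_\nu,s_\nu), & G_2\xi&=(u_0,\dots,u_{\nu-1},A_{21}u_\nu+A_{22}s_\nu).
\end{align*}

\begin{corollary}
Let $\nu\ge\nu_*$. Model (\ref{eq:Roesser}) is stable if and only if there are real matrices $X_1>0$ and $X_2>0$ such that
\begin{equation}\label{eq:LMI}
\cL_1(X_1,E_1,G_1)+\cL_2(X_2,E_2,G_2)<0 .
\end{equation}
For $\nu<\nu_*$, this condition is sufficient but not necessary.
\end{corollary}

For $\nu=0$, (\ref{eq:LMI}) is the usual 2D Lyapunov inequality with a block-diagonal unknown. For $\nu=\nu_*$, its size is $k_1(\nu_*+1)+k_2$. This is at most $k_1k_2+\min(k_1,k_2)$, because $k_1\nu_*\le(k_1-1)k_2$ and $\nu_*+1\le k_2$.

\medskip\noindent{\bf Proof.}
For $\delta\in\cD_2^\diamond$, let $\cN_\delta=\ker(E_2-\delta G_2)$ and $\zeta(\delta)=[I\ \ \delta I\ \cdots\ \delta^\nu I]^T$. At infinity, let $\cN_\infty=\ker G_2$ and $\zeta(\infty)=[0\ \cdots\ 0\ \ I]^T$.

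Assume for a moment that $A_{22}$ is $\cD_2$-stable. For finite $\delta$, the vectors of $\cN_\delta$ are given by
\[
u_k=\delta^kx,\qquad s_k=\delta^{k+1}(I-\delta A_{22})^{-1}A_{21}x,\qquad x\in\C^{k_1}.
\]
Those of $\cN_\infty$ are given by $u_\nu=x$ and $s_\nu=-A_{22}^{-1}A_{21}x$, with $u_k=0$ and $s_k=0$ for $k<\nu$. In both cases, $x\mapsto\xi$ is a bijection onto $\cN_\delta$, and
\begin{equation}\label{eq:lift}
E_1\xi=\zeta(\delta)x,\qquad G_1\xi=\zeta(\delta)M(\delta)x .
\end{equation}

\emph{Sufficiency.} Suppose that $A_{22}$ has an eigenvalue $\lambda\notin\cD_2$. Take all $u_k=0$, and let $s_\nu$ be an eigenvector. Then $E_1\xi=0$ and $G_2\xi=\lambda E_2\xi$, so both terms of (\ref{eq:LMI}) are nonnegative at $\xi$, a contradiction. Thus $A_{22}$ is $\cD_2$-stable.

The second term of (\ref{eq:LMI}) is nonnegative on each $\cN_\delta$. By (\ref{eq:lift}), $\zeta^*X_1\zeta$ satisfies (\ref{eq:P}) on $\cD_2^\diamond$, and the model is stable. On $\partial\cD_2$, this matrix has the form (\ref{eq:form}), after division by $|1+\delta|^{2\nu}$ at finite $\delta$ if direction 2 is continuous. Hence (\ref{eq:LMI}) is infeasible for the models of Theorem~\ref{th:main}(ii) when $\nu<\nu_*$.

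\emph{Necessity.} Let $\nu\ge\nu_*$ and take $F$ from Theorem~\ref{th:main}(iii). Define a constant matrix $\Phi$ by $\Phi\zeta(\delta)=F(\delta)$ if direction 2 is discrete, and by $\Phi\zeta(\delta)=(1+\delta)^\nu F(\theta(\delta))$ otherwise. For every $\delta\in\cD_2^\diamond$, infinity included, $\Phi\zeta(\delta)$ is a nonzero multiple of $F(\theta(\delta))$ and is therefore invertible.

Since $\Phi\zeta(0)$ is invertible, $\eta=E_2\xi$ and $v=\Phi E_1\xi$ are linear coordinates for $\xi$. Write $G_2\xi=\cA\eta+\cB v$. If $\cA\eta=\lambda\eta$ with $\lambda\notin\cD_2$, the vector $\xi$ with coordinates $(\eta,0)$ lies in $\cN_{1/\lambda}$. By (\ref{eq:lift}), $\Phi\zeta(1/\lambda)x=0$, so $\xi=0$. Hence $\cA$ is $\cD_2$-stable.

By (\ref{eq:lift}) and Theorem~\ref{th:main}(iii), $\cL_1(\Phi^*\Phi,E_1,G_1)$ is negative definite on each $\cN_\delta$. Theorem~\ref{th:KYP} gives a Hermitian $X_2$ such that (\ref{eq:LMI}) holds with $X_1=\Phi^*\Phi$. On the subspace $v=0$, the first term of (\ref{eq:LMI}) is nonnegative. Therefore $\cL_2(X_2,I,\cA)<0$, and $X_2>0$. Finally, add a small positive multiple of $I$ to $X_1$, and take the real parts of $X_1$ and $X_2$.~$\Box$

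\section{Conclusion}

For discrete, continuous and mixed 2D Roesser models, the worst-case degree of a Lyapunov matrix of the form (\ref{eq:form}) is exactly $k_2-\lceil k_2/k_1\rceil$. The hierarchy (\ref{eq:LMI}) can therefore be stopped at that level, where infeasibility proves instability, and in general it cannot be stopped earlier. The proof relies on spectral factorization and on polynomial division in one variable. It says nothing about the optimal degrees for models with three or more directions.

\begin{thebibliography}{99}\small

\bibitem{AAJM} B.~D.~O. Anderson, P.~Agathoklis, E.~I. Jury, M.~Mansour. Stability and the matrix Lyapunov equation for discrete 2-dimensional systems. \emph{IEEE Trans. Circuits Syst.}, 33, 1986.

\bibitem{BHYM} O.~Bachelier, D.~Henrion, N.~Yeganefar, D.~Mehdi. On the solutions to complex parameter-dependent LMIs involved in the stability analysis of 2D discrete models. arXiv:1409.4321, 2014.

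\bibitem{BPYMC} O.~Bachelier, W.~Paszke, N.~Yeganefar, D.~Mehdi, A.~Cherifi. LMI stability conditions for 2D Roesser models. \emph{IEEE Trans. Automat. Control}, 61, 2016.

\bibitem{Bliman02} P.-A. Bliman. Lyapunov equation for the stability of 2-D systems. \emph{Multidimens. Syst. Signal Process.}, 13, 2002.

\bibitem{Bliman04} P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. \emph{Systems Control Lett.}, 51, 2004.

\bibitem{Chesi22} G.~Chesi. Exact LMI conditions for stability and $\mathcal L_2$ gain analysis of 2-D mixed continuous-discrete time systems via quadratically frequency-dependent Lyapunov functions. \emph{IEEE Trans. Automat. Control}, 67:1147--1162, 2022.

\bibitem{CM} G.~Chesi, R.~H. Middleton. Necessary and sufficient LMI conditions for stability and performance analysis of 2-D mixed continuous-discrete-time systems. \emph{IEEE Trans. Automat. Control}, 59:996--1007, 2014.

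\bibitem{EH} Y.~Ebihara, T.~Hagiwara. On the degree of polynomial parameter-dependent Lyapunov functions for robust stability of single parameter-dependent LTI systems: a counter-example to Barmish's conjecture. \emph{Automatica}, 42, 2006.

\bibitem{EIH} Y.~Ebihara, Y.~Ito, T.~Hagiwara. Exact stability analysis of 2-D systems using LMIs. \emph{IEEE Trans. Automat. Control}, 51, 2006.

\bibitem{ESL} L.~Ephremidze, I.~Spitkovsky, E.~Lagvilava. Rank-deficient spectral factorization and wavelets completion problem. \emph{Int. J. Wavelets Multiresolut. Inf. Process.}, 13, 2015.

\bibitem{Forney} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13, 1975.

\bibitem{GIK} J.~S. Geronimo, P.~Iliev, G.~Knese. Polynomials with no zeros on a face of the bidisk. arXiv:1301.3510, 2013.

\bibitem{GW} J.~S. Geronimo, H.~J. Woerdeman. Positive extensions, Fej\'er--Riesz factorization and autoregressive filters in two variables. \emph{Ann. of Math.}, 160, 2004.

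\bibitem{GKVW} A.~Grinshpan, D.~S. Kaliuzhnyi-Verbovetskyi, V.~Vinnikov, H.~J. Woerdeman. Stable and real-zero polynomials in two variables. arXiv:1306.6655, 2013.

\bibitem{IH} T.~Iwasaki, S.~Hara. Generalized KYP lemma: unified frequency domain inequalities with design applications. \emph{IEEE Trans. Automat. Control}, 50, 2005.

\bibitem{Jameson} A.~Jameson. Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix. \emph{SIAM J. Appl. Math.}, 16, 1968.

\bibitem{Kailath} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{Kummert} A.~Kummert. Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix. \emph{Circuits Systems Signal Process.}, 8, 1989.

\bibitem{PD} A.~Packard, J.~Doyle. The complex structured singular value. \emph{Automatica}, 29, 1993.

\bibitem{Rantzer} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28, 1996.

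\bibitem{Rosenblum} M.~Rosenblum. Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.}, 23, 1968.

\bibitem{ZTI} X.~Zhang, P.~Tsiotras, T.~Iwasaki. Lyapunov-based exact stability analysis and synthesis for linear single-parameter dependent systems. \emph{Int. J. Control}, 83, 2010.

\end{thebibliography}

\end{document}
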